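# MINI-BATCH SELECTION FOR CONTRASTIVE LOSS: THE CRITICAL BATCH SIZE IS THE INVERSE TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how much of full-batch contrastive learning can be recovered by choosing the mini-batches while leaving the loss unchanged. The full-batch loss on $N$ pairs bounds the average log-rank of the correct match, so minimizing it gives a retrieval guarantee. We give a simple rule that keeps this guarantee up to a universal constant with batch size $B=O(1/\tau)$, where $\tau$ is the temperature, for every dataset and embedding dimension. For linear heads, SGD attains it in a number of steps independent of $N$. At low temperature, we show that no selection rule can do this with $B=o(1/\tau)$, and that rules which partition the data need $B=N^{1-o(1)}$. A second rule achieves the leading constant $3/2$ when a batch may repeat a sample, and this constant is optimal. The value of the full-batch loss, in contrast, cannot be approximately minimized by any rule unless $B=N^{1-o(1)}$.

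## 1 INTRODUCTION

Contrastive models such as CLIP (Radford et al., 2021) learn to score each image with its own text above all other pairings. Memory limits each gradient step to $B\ll N$ pairs. Since the samples in a batch serve as each other's negatives, the choice of batches changes the objective being optimized.

Sreenivasan et al. (2023) studied this choice for free embeddings in dimension $d\ge N-1$. They proved that the average over all $\binom NB$ mini-batches has the same minimizer as the full batch, and that a subset can fail. They also proposed two greedy rules, BcS and ScB, which partition the data into high-loss batches. Their theory leaves open the regime $N>d+1$, shared encoders, and generalization. Later geometric results cover $N=2d$ under symmetry assumptions (Cho et al., 2023), other losses (Koromilas et al., 2024), and fixed batches (Lee et al., 2025). For general encoders, Sachidananda et al. (2023) and Thirukovalluru et al. (2025) choose batches by reducing upper bounds on the gap between the two losses. These bounds concern a given model and do not compare the trained model with the full-batch optimum.

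A different approach changes the gradient estimator (Gao et al., 2021; Lindgren et al., 2021; Yuan et al., 2022; Yau et al., 2024). We keep the ordinary in-batch gradient and ask: *How large must the batches be for the best selection rule to compete with full-batch training, and what is that rule?*

**Summary of Main Theoretical Results.** We will see that no rule with small batches can compete on the value of the loss. It is possible to compete on the retrieval performance that the loss certifies, measured as follows.

**Definition 1** (Log-rank and error). Let $R_i$ be the rank of text $i$ among all $N$ texts for image $i$, with ties resolved against it. Let $\tilde R_i$ be the rank in the opposite direction. Set

$$\mathrm{Rank}=\frac1N\sum_{i=1}^N(\log R_i+\log\tilde R_i),\qquad \mathrm{Err}=\frac1N\sum_{i=1}^N\big(\mathbf 1[R_i>1]+\mathbf 1[\tilde R_i>1]\big).$$

Thus $\mathrm{Err}$ is the sum of the two R@1 error rates. If $\mathcal L^\star$ is the smallest full-batch loss in a model class, its minimizer satisfies $\mathrm{Rank}\le\mathcal L^\star$.

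**Main findings.** For every $N$ and $d$, we prove that:

(i) With $B\ge1+24/\tau$, a simple rule makes SGD on a linear head reach $\mathrm{Rank}\le10\mathcal L^\star+\epsilon$. For arbitrary encoders, minimizers of an explicit objective built from mini-batch losses have $\mathrm{Err}\le16\mathcal L^\star$.

(ii) A second rule lowers the factor $10$ to $5/3$, or to nearly $3/2$ if a batch may repeat a sample, at an additive cost independent of $N$.

We complement these results with worst-case lower bounds. Table 1 shows the resulting picture.

| Goal, up to a constant factor | Rules allowed | Batch size |
|---|---|---|
| Minimize the full-batch loss | All | $N^{1-o(1)}$ is necessary |
| Keep the retrieval guarantee | Partition-based | $N^{1-o(1)}$ is necessary |
| Keep the retrieval guarantee | All | $\Theta(\log N)$ is necessary and sufficient |

Table 1: Critical batch sizes at $1/\tau=20\log N$. The full-batch loss can stay bounded only if $1/\tau=\Omega(\log N)$.

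## 2 PROBLEM SETTING

Given pairs $\{(x_i,y_i)\}_{i=1}^N$, unit embeddings $u_i,v_i\in\mathbb R^d$ and a temperature $\tau\in(0,1]$, the logits are $s_{ij}=u_i^\top v_j/\tau$. Our upper bounds use only that $S=(s_{ij})$ lies in $\mathcal K=[-1/\tau,1/\tau]^{N\times N}$. A tilde denotes a quantity computed from $S^\top$. Logarithms are natural, and $z_+=\max(z,0)$.

Let $\lambda_i(S)=\log\sum_{j=1}^Ne^{s_{ij}-s_{ii}}$. The full-batch loss and its *asymmetry* are

$$\mathcal L(S)=\frac1N\sum_i(\lambda_i+\tilde\lambda_i),\qquad \mathcal A(S)=\frac1N\sum_i|\lambda_i-\tilde\lambda_i|.$$

Note that $\mathcal A\le\mathcal L$, and that $\mathcal A=0$ when $u_i=v_i$ for all $i$. We write $V_i=\{j\ne i:s_{ij}\ge s_{ii}\}$, so that $R_i=|V_i|+1$.

A mini-batch $b$ is a list of between $2$ and $B$ indices, distinct unless stated otherwise. Its loss $\mathcal L_b(S)$ is the loss above computed on the corresponding $|b|\times|b|$ submatrix. A rule may also skip a step, which we represent by $\mathcal L_b\equiv0$. The rules we construct see only the current logits.

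A *linear model* has scores $s_\theta(x,y)\in[-1/\tau,1/\tau]$ that are affine in $\theta$, with $\|\nabla_\theta s_\theta\|\le G$. The parameter ranges over a compact convex set $\Theta$ of diameter at most $D$. One example is a head $\phi(x)^\top W\chi(y)/\tau$ on frozen features in the unit ball of $\mathbb R^d$, with $\|W\|_{\rm op}\le1$. There $G=1/\tau$ and $D=2\sqrt d$.

## 3 THEORETICAL RESULTS

First, we record the guarantee of full-batch training, a standard property of the softmax loss (cf. Bruch et al., 2019).

**Lemma 1** (The full-batch guarantee). $(\log2)\,\mathrm{Err}(S)\le\mathrm{Rank}(S)\le\mathcal L(S)$.

Our main results concern two rules, ScC and CcS, described in Sec. 4. In expectation, their descent directions point towards *every* model whose full-batch loss is sufficiently below the current log-rank.

**Theorem 1** (Selection with $B=O(1/\tau)$). *Let $B\ge1+24/\tau$. For all $S,S'\in\mathcal K$, the batch $b$ returned by ScC on input $S$ satisfies*

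$$8\,\mathbb E\langle\nabla\mathcal L_b(S),S-S'\rangle\ \ge\ \mathrm{Rank}(S)-10\,\mathcal L(S').$$

**Theorem 2** (Selection with the optimal constant). *Let $1\le k\le B/2$ be an integer, and set*

$$\gamma=\frac{k+1}{2k+1},\qquad \xi=\frac{64k}{\tau B}+4\log B+11.$$

*CcS runs in expected time polynomial in $N$, $B$ and $1/\tau$. Its batches list one sample $k$ times and have no other repeats. For all $S,S'\in\mathcal K$, its output $b$ on input $S$ satisfies*

$$8\,\mathbb E\langle\nabla\mathcal L_b(S),S-S'\rangle\ \ge\ \mathrm{Rank}(S)-\mathcal L(S')-\gamma\mathcal A(S')-\xi.$$

The factor $1+\gamma$ equals $5/3$ for ordinary batches ($k=1$) and tends to $3/2$ as $k$ grows. Against a symmetric $S'$, the factor is $1$.

**Corollary 1** (Convergence and generalization). *Run projected SGD on a linear model for $T$ steps, from any starting point, with step size $D/(4G\sqrt T)$ and one newly selected batch per step. Let $\hat\theta$ be a uniformly random iterate. Under the respective hypotheses above,*

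$$\mathbb E\,\mathrm{Rank}(\hat\theta)\le\frac{32GD}{\sqrt T}+\begin{cases}10\min_\Theta\mathcal L&\text{for ScC},\\ \min_\Theta(\mathcal L+\gamma\mathcal A)+\xi&\text{for CcS}.\end{cases}$$

*If each step selects from $N$ fresh i.i.d. pairs, the same bounds hold with $\mathrm{Rank}$, $\mathcal L$ and $\mathcal A$ replaced by their expectations on unseen data.*

For a well-specified model, the multiplicative factor disappears.

**Corollary 2** (Near-optimal retrieval on unseen data). *In the fresh-data setting, suppose some $s_\theta$ equals $\log\frac{p(x,y)}{p(x)p(y)}$ up to an additive constant. Let $\mathrm{Rank}^\star$ be the best expected log-rank of any method that orders $N$ shuffled candidates given a query. Then CcS achieves*

$$\mathbb E\,\mathrm{Rank}(\hat\theta)\le\mathrm{Rank}^\star+2\log(1+\log N)+\xi+2+\frac{32GD}{\sqrt T}.$$

Next, we drop linearity. For a list $\mathcal B$ of at most $2N$ batches, let $n_i(\mathcal B)$ count those containing $i$. Define

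$$\Psi(S)=\max_{\mathcal B}\frac1N\Big[\sum_{b\in\mathcal B}|b|\,\mathcal L_b(S)-\Big(\frac4\tau+2\log B\Big)\sum_i\big(n_i(\mathcal B)-4\big)_+\Big].$$

This objective selects the hardest batches while paying a fee for heavy reuse of a sample.

**Theorem 3** (Arbitrary encoders). *Let $B\ge1+24/\tau$ and $S,S'\in\mathcal K$.*

*(a) $\frac14\mathrm{Err}(S)\le\Psi(S)\le4\mathcal L(S)$. Hence a minimizer of $\Psi$ over any model class has $\mathrm{Err}\le16\mathcal L^\star$.*

*(b) If $\mathcal L_b(S)\le\mathcal L_b(S')$ for every batch $b$, then $\mathrm{Rank}(S)\le\mathcal L(S')+\mathcal A(S')+4\log B+14$.*

Now we turn to the cases where selection fails. A *path* is a linear model $S_\theta$, $\theta\in[0,1]$, whose logits come from unit embeddings in dimension $O(\log N)$. It is a *trap* if $\mathcal L_b(S_\theta)$ is nondecreasing in $\theta$ for every batch $b$, with repeats allowed. In a trap, $S_0$ minimizes all mini-batch losses simultaneously, and projected SGD started at $0$ never moves. This holds whatever the rule knows and however it weights its batches.

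**Theorem 4** (Limits of all selection rules). *Let $N\to\infty$, $B=B(N)\ge2$ and $1/\tau\ge20\log N$.*

*(a) If $B\le\sqrt N$ and $1\le t\le\min\{\frac1{2\tau B},\frac12\log N\}$, there is a trap with*

$$\mathrm{Err}(S_0)\ge1-o(1),\qquad\mathrm{Rank}(S_0)\ge(1-o(1))\tfrac t2,\qquad\mathcal L(S_1)\le e^{1-t/2}+o(1).$$

*(b) If $B\le N$, there is a trap with $\mathcal L(S_0)\ge(1-o(1))\log\big(1+\frac N{B\log^2N}\big)$ and $\mathcal L(S_1)=o(1)$.*

*(c) If $B=N^{o(1)}$, there is a trap with $\mathrm{Rank}(S_0)\ge(\frac34-o(1))\log N$ and $\mathcal L(S_1)\le(\frac12+o(1))\log N$.*

Part (a), with $t$ a large constant, shows that any constant-factor guarantee needs $B=\Omega(1/\tau)$ in this range. With larger $t$, it shows that a term of order $1/(\tau B)$ in $\xi$ is necessary, up to the trivial cap $O(\log N)$. Part (b) shows that $\mathrm{Rank}$ cannot be replaced by $\mathcal L$ in our upper bounds.

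For part (c), take $1/\tau=20\log N$, $B\to\infty$ with $B=N^{o(1)}$, and $k=\lfloor\sqrt B\rfloor$. Then Cor. 1 gives $\mathbb E\,\mathrm{Rank}\le(\frac32+o(1))\mathcal L^\star+o(\log N)$ for large $T$, and (c) shows that $3/2$ cannot be lowered.

**Theorem 5** (Limits of partition-based rules). *Let $N\to\infty$, $2\le B\le N/\log^2N$ and $1/\tau\ge20\log N$. There is a path on which $\sum_{b\in\Pi}|b|\mathcal L_b(S_\theta)$ is strictly increasing for every partition $\Pi$ of $[N]$ into batches, while*

$$\mathrm{Err}(S_0)\ge1-o(1),\qquad\mathrm{Rank}(S_0)\ge(1-o(1))\log\frac N{B\log^2N},\qquad\mathcal L(S_1)=o(1).$$

All proofs are in Appendix B, with auxiliary lemmas in Appendix A.

## 4 DETAILS OF BATCH SELECTION ALGORITHMS

Following Sreenivasan et al. (2023), we distinguish rules by whether their batches partition the data.

**PARTITION-BASED.** This class contains fixed batches, shuffled batches, BcS, ScB and their randomized variants. Thm. 5 applies to the epoch objective of each. The obstacle is a *hub* (Radovanović et al., 2010), meaning a text that outranks the correct text for many images. A partition shows each hub to only $B-1$ of those images, so a small fraction of poorly matched pairs can outweigh its gradient.

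**NON-PARTITION-BASED.** Reusing a hub creates a different problem. Each appearance brings the loss of the hub's own pair, which can be of order $1/\tau$ even for the best model. Each image that the hub confuses contributes a constant amount of useful signal. So the hub must share each of its batches with about $1/\tau$ such images. This is the source of the threshold.

**SAMPLE CHOOSES CENTER (ScC).** The rule has four steps.

1. Call $i$ an *anchor* if $V_i\neq\varnothing$. Each anchor independently chooses a uniformly random *center* $c(i)\in V_i$.
2. For each $j$, split the anchors that chose $j$ into as few groups of size at most $B-1$ as possible. Add $j$ to each group to form a batch.
3. Repeat steps 1–2 on $S^\top$. Let $\mathcal B$ list the batches of both passes.
4. Return $b\in\mathcal B$ with probability $|b|/(4N)$, and skip otherwise.

Every batch has an anchor, so $\mathcal B$ has at most $2N$ batches, of total size at most $4N$. Given the logits, the cost is $O(N^2)$, the same as ScB. Step 1 is the sampling step of WARP (Weston et al., 2011). The grouping in step 2 is what makes it work with the two-sided in-batch loss.

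**CENTER CHOOSES SAMPLES (CcS).** If a better model $S'$ were known, we could draw a center and then draw anchors on which $S'$ does much better than $S$. CcS removes the need to know $S'$ by playing this response against an adversary who updates $S'$ by subgradient descent. This is the game-solving scheme of Freund & Schapire (1999). The precise rule is given in Appendix B.2.

## 5 CONCLUSION

We showed that batch selection alone keeps the retrieval guarantee of full-batch training once the batch size is of order $1/\tau$. At low temperature this order is necessary, the batches must overlap, and the loss value itself is out of reach.

Our convergence guarantees are for linear models and use current logits at every step. For deep encoders, Thm. 3 concerns minimizers and does not show that SGD finds them. The lower bounds are worst-case and do not cover methods that alter the loss or its gradient. We have not run experiments. We leave open whether the additive term $4\log B+11$ is needed, and where in $[3/2,5/3]$ the optimal constant lies when repeats are forbidden.

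## REFERENCES

E. Arikan. An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory*, 42(1), 1996.

S. Bruch, X. Wang, M. Bendersky, and M. Najork. An analysis of the softmax cross entropy loss for learning-to-rank with binary relevance. In *ICTIR*, 2019.

J. Cho, K. Sreenivasan, et al. Mini-batch optimization of contrastive loss. *arXiv:2307.05906*, 2023.

Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

L. Gao, Y. Zhang, J. Han, and J. Callan. Scaling deep contrastive learning batch size under memory limited setup. In *RepL4NLP*, 2021.

P. Koromilas, G. Bouritsas, T. Giannakopoulos, M. Nicolaou, and Y. Panagakis. Bridging mini-batch and asymptotic analysis in contrastive learning: From InfoNCE to kernel-based losses. In *ICML*, 2024.

C. Lee, S. Lim, K. Lee, and J. Sohn. On the similarities of embeddings in contrastive learning. *arXiv:2506.09781*, 2025.

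E. Lindgren, S. Reddi, R. Guo, and S. Kumar. Efficient training of retrieval models using negative cache. In *NeurIPS*, 2021.

A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. *arXiv:1807.03748*, 2018.

A. Radford et al. Learning transferable visual models from natural language supervision. In *ICML*, 2021.

M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 11, 2010.

V. Sachidananda, Z. Yang, and C. Zhu. Global selection of contrastive batches via optimization on sample permutations. In *ICML*, 2023.

K. Sreenivasan, K. Lee, J.-G. Lee, A. Lee, J. Cho, J. Sohn, D. Papailiopoulos, and K. Lee. Mini-batch optimization of contrastive loss. ICLR workshop paper, 2023.

R. Thirukovalluru et al. Breaking the batch barrier (B3) of contrastive learning via smart batch mining. *arXiv:2505.11293*, 2025.

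J. Weston, S. Bengio, and N. Usunier. WSABIE: Scaling up to large vocabulary image annotation. In *IJCAI*, 2011.

C.-Y. Yau, H.-T. Wai, P. Raman, S. Sarkar, and M. Hong. EMC²: Efficient MCMC negative sampling for contrastive learning with global convergence. *arXiv:2404.10575*, 2024.

Z. Yuan et al. Provable stochastic optimization for global contrastive learning: Small batch does not harm performance. In *ICML*, 2022.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A ADDITIONAL DEFINITIONS AND LEMMAS

Fix a batch $b$ and a position $a$ holding the sample $i=b_a$. Its *row term* is

$$\ell(S)=\log(1+Y(S)),\qquad Y(S)=\sum_{a'\ne a}e^{s_{i,b_{a'}}-s_{ii}}.$$

Its *column term* is $\tilde\ell$. The sum of these two terms over all positions is $|b|\mathcal L_b$. If $b$ has no repeats, then $\ell\le\lambda_i$ and $\tilde\ell\le\tilde\lambda_i$.

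When $S,S'$ are fixed, primed quantities are evaluated at $S'$ and unprimed ones at $S$. The *progress* of a term is $\delta=\langle\nabla\ell(S),S-S'\rangle$. Convexity of $z\mapsto\log(1+e^z)$ gives

$$\frac Y{1+Y}\log\frac YZ\ \ge\ \log(1+Y)-\log(1+Z)\qquad(Y,Z>0).\tag{1}$$

**Lemma 2.** *For $S,S'\in\mathcal K$, every row or column term satisfies*

$$\delta\ \ge\ \frac Y{1+Y}\log\frac Y{Y'}\ \ge\ \ell-\ell'\ \ge\ -\frac4\tau.$$

*Proof.* We have $\nabla\ell=\frac Y{1+Y}\nabla\log Y$, and $\log Y$ is convex in $S$. This gives the first inequality. The second is Eq. (1). Each exponent lies in $[-2/\tau,2/\tau]$, so $Y'\le e^{4/\tau}Y$, which gives the third. □

**Lemma 3** (Zinkevich, 2003). *Let $\mathcal C$ be compact and convex with diameter at most $D$. Let $z_1\in\mathcal C$ and $z_{t+1}=\mathrm{Proj}_{\mathcal C}(z_t-\eta h_t)$, where the $h_t$ are arbitrary vectors with $\|h_t\|\le H$ and $\eta=D/(H\sqrt T)$. Then $\frac1T\sum_{t\le T}\langle h_t,z_t-z\rangle\le DH/\sqrt T$ for all $z\in\mathcal C$.*

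*Proof.* Sum $2\eta\langle h_t,z_t-z\rangle\le\|z_t-z\|^2-\|z_{t+1}-z\|^2+\eta^2H^2$ over $t$. □

The next lemma finds a batch whose anchors are all hard for $S$ and have controlled loss under $S'$.

**Lemma 4.** *Let $S,S'\in\mathcal K$, $1\le k<B$ and $g>0$. Suppose the numbers $\psi_i\ge\lambda_i'$ satisfy*

$$\frac1N\sum_i(\log R_i-\psi_i)\ge g+2\log B+4.$$

*Then, in expected polynomial time, one can find a batch made of $k$ copies of a center $j$ and $B-k$ distinct anchors, such that every anchor $i$ satisfies*

$$j\in V_i,\qquad\log Y'\le\lambda_i'-\psi_i-g,\qquad\log\tilde Y'\le\tilde\lambda_i'-\psi_i-g.\tag{2}$$

*Proof.* Sort the values $\log R_i-\psi_i$ in decreasing order. For some $n$, the $n$-th value is at least $g+2\log B+3+\log(N/n)$. Otherwise the hypothesis would fail, because $\frac1N\sum_{n\le N}\log(N/n)\le1$. Let $I$ be the set of the first $n$ samples. For $i\in I$, put $m_i=|V_i|$. Since $\psi_i\ge0$, we have $R_i\ge2$. As $e^3/2>10$,

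$$m_i\ge R_i/2\ge10B^2(N/n)\,e^{\psi_i+g}.\tag{3}$$

For $i\in I$, let $p_{ij}=\mathbf 1[j\in V_i]/m_i$. Put $d_j=\sum_{i\in I}p_{ij}$, so that $\sum_jd_j=n$. Let

$$J=\{j:d_j\ge n/(2N)\},\qquad Z=\sum_{j\in J}d_j\ge n/2.$$

Draw the center $j\in J$ with probability $d_j/Z$. Given $j$, draw $B-k$ anchors independently, choosing $i\in I$ with probability $p_{ij}/d_j$.

Consider an anchor position $a$, another position $a'$, and samples $i\in I$, $l\in[N]$. If $a'$ holds the center, then $\Pr[b_a=i,b_{a'}=l]\le p_{il}/Z\le2/(nm_i)$. If $a'$ holds an anchor, this probability is zero for $l\notin I$, and for $l\in I$ it equals

$$\sum_{j\in J}\frac{p_{ij}p_{lj}}{Zd_j}\le\frac2n\cdot\frac{2N}n\cdot\frac1{m_i}\sum_jp_{lj}=\frac{4N}{n^2m_i}.$$

So it is at most $4N/(n^2m_i)$ in both cases. Let $X$ be the sum, over anchor positions, of $m_i(Y'e^{-\lambda_i'}+\tilde Y'e^{-\tilde\lambda_i'})$, where $i$ is the sample in that position. We have $\sum_{l=1}^Ne^{s'_{il}-s'_{ii}-\lambda_i'}=1$, and likewise for columns. There are at most $B^2$ pairs of positions, so

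$$\mathbb EX\le2B^2\cdot n\cdot\frac{4N}{n^2}=\frac{8B^2N}n.$$

By Markov's inequality, $X\le10B^2N/n$ with probability at least $1/5$. Redraw until this happens. Then Eq. (3) gives Eq. (2). In particular $Y'<1$ at every anchor, so no anchor is repeated: a second copy would contribute $1$ to $Y'$. □

## B MAIN THEORETICAL RESULTS

*Proof of Lemma 1.* Each $j\in V_i\cup\{i\}$ contributes at least $1$ to $e^{\lambda_i}$, so $\log R_i\le\lambda_i$. Also $\log R_i\ge\log2$ whenever $R_i>1$. The same holds for columns. □

### B.1 Proof of Theorem 1

Consider the first pass of ScC, and let $n$ be its number of anchors. We bound the total progress of the terms in its batches.

*Row term of an anchor.* Let $i$ be an anchor and $m=|V_i|$. Its center lies in $V_i$, so $Y\ge1$. By Lemma 2 and Eq. (1) with $Z=mY'$,

$$\delta\ \ge\ \frac Y{1+Y}\log m+\frac Y{1+Y}\log\frac Y{mY'}\ \ge\ \frac12\log m+\log2-\log(1+mY').$$

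A sample $l\ne i$ can be in this batch only if $c(i)=l$, or if $l$ is an anchor with $c(i)=c(l)$. Each event has probability at most $1/m$. Hence $\mathbb E[mY']\le2(e^{\lambda_i'}-1)$. Jensen's inequality and $2z-1\le z^2$ give

$$\mathbb E\log(1+mY')\le\log(2e^{\lambda_i'}-1)\le2\lambda_i'.$$

Since $2m\ge R_i$, we obtain

$$\mathbb E\delta\ \ge\ \tfrac12\log R_i+\tfrac12\log2-2\lambda_i'.$$

*Column term of an anchor.* By Lemma 2, its progress is at least $-\tilde\ell'\ge-\tilde\lambda_i'$.

*Terms of a center.* In the first batch with center $j$, the two terms of $j$ have total progress at least $-\lambda_j'-\tilde\lambda_j'$. Call every later batch with the same center *extra*. A center chosen by $n_j\ge1$ anchors has $\lceil n_j/(B-1)\rceil-1\le n_j/(B-1)$ extra batches. In each of them, the center's terms have total progress at least $-8/\tau$. Together these terms contribute at least

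$$-\frac{8n}{\tau(B-1)}\ \ge\ -\frac n3\ \ge\ -\frac n2\log2.$$

Now add the three bounds. The multiples of $\log 2$ cancel, and non-anchors have $\log R_i=0$. So the expected progress of the pass is at least

$$\frac12\sum_i\log R_i-\sum_i(3\lambda_i'+2\tilde\lambda_i').$$

Adding the transposed bound for the second pass gives

$$\mathbb E\sum_{b\in\mathcal B}|b|\,\langle\nabla\mathcal L_b(S),S-S'\rangle\ \ge\ \frac N2\mathrm{Rank}(S)-5N\mathcal L(S').$$

ScC returns $b$ with probability $|b|/(4N)$, so multiplying by $2/N$ completes the proof. □

### B.2 Proof of Theorem 2

Fix $S$. Let $\Phi=\mathcal L+\gamma\mathcal A$ and

$$f_b(S')=8\langle\nabla\mathcal L_b(S),S-S'\rangle+\Phi(S').$$

*Step 1: responding to a known $S'$.* We find $b$ such that

$$f_b(S')\ge\mathrm{Rank}(S)-(\xi-1).\tag{4}$$

Let $\Gamma=\mathrm{Rank}(S)-\Phi(S')$. If $\Gamma\le\xi-1$, skipping satisfies Eq. (4). Otherwise $g:=\Gamma/2-2\log B-4>1$. Define

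$$\psi_i=\lambda_i'+\gamma(\tilde\lambda_i'-\lambda_i')_+,\qquad\tilde\psi_i=\tilde\lambda_i'+\gamma(\lambda_i'-\tilde\lambda_i')_+.$$

The averages of $\log R_i-\psi_i$ and $\log\tilde R_i-\tilde\psi_i$ sum to $\Gamma$. After transposing both matrices if necessary, the first average is at least $\Gamma/2=g+2\log B+4$. Let $b$ be the batch from Lemma 4.

Fix an anchor $i$ and put $\Delta=(\tilde\lambda_i'-\lambda_i')_+$. Its row has $Y\ge k$, and Eq. (2) gives $\log Y'\le-\gamma\Delta-g$. Since $\frac k{k+1}\gamma=1-\gamma$, Lemma 2 yields

$$\delta\ \ge\ \frac k{k+1}(\gamma\Delta+g)\ \ge\ (1-\gamma)\Delta+\frac g2.$$

For its column, Eq. (2) gives $\log\tilde Y'\le(1-\gamma)\Delta$. Since $\tilde Y\log\tilde Y\ge-1/e$, Lemma 2 yields

$$\tilde\delta\ \ge\ -\frac1e-(1-\gamma)\Delta.$$

So each of the $B-k\ge B/2$ anchors contributes at least $(g-1)/2>0$. Each of the $2k$ center terms contributes at least $-4/\tau$. Therefore

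$$8\langle\nabla\mathcal L_b(S),S-S'\rangle\ \ge\ 2(g-1)-\frac{64k}{\tau B}=\Gamma-(\xi-1),$$

which is Eq. (4).

*Step 2: one distribution for all $S'$.* We can write

$$\Phi=\frac1N\sum_i\max\big\{(1+\gamma)\lambda_i+(1-\gamma)\tilde\lambda_i,\ (1-\gamma)\lambda_i+(1+\gamma)\tilde\lambda_i\big\}.$$

Hence $\Phi$ and every $f_b$ are convex. The gradients of $\lambda_i$, $\tilde\lambda_i$ and every row or column term have entrywise $\ell_1$ norm at most $2$. So the subgradients of $f_b$ have Frobenius norm at most $8\cdot4+4=36$. The diameter of $\mathcal K$ is $2N/\tau$.

CcS starts from $S'_1=0$ and runs $M=\lceil(72N/\tau)^2\rceil$ rounds. In round $t$, it computes the response $b_t$ to $S'_t$ by Step 1. It then takes a projected subgradient step on $f_{b_t}$ with the step size of Lemma 3. It finally returns a uniformly random element of $b_1,\dots,b_M$.

By convexity, Lemma 3 and Eq. (4), every $S'\in\mathcal K$ satisfies

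$$\frac1M\sum_tf_{b_t}(S')\ \ge\ \frac1M\sum_tf_{b_t}(S'_t)-1\ \ge\ \mathrm{Rank}(S)-\xi.$$

This holds for every outcome of the rounds, and it is the claimed inequality. □

### B.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Fix $\theta\in\Theta$, and let $h_t$ be the parameter gradient used at step $t$. Then $\|h_t\|\le4G$. Since the logits are affine in the parameter,

$$\langle h_t,\theta_t-\theta\rangle=\langle\nabla\mathcal L_{b_t}(S_{\theta_t}),S_{\theta_t}-S_\theta\rangle.$$

By Lemma 3, the average of the left side is at most $4GD/\sqrt T$. Apply Thm. 1 or Thm. 2 to the right side, conditionally on $\theta_t$ and the current data, and take expectations. With fresh data, $\theta_t$ is independent of the pairs used at step $t$, so these are expectations on unseen data. □

*Proof of Corollary 2.* Let $r_{ij}=p(x_i,y_j)/(p(x_i)p(y_j))$, and evaluate all losses at $s_{ij}=\log r_{ij}$. We bound $\mathbb E\mathcal L$ and $\mathbb E\mathcal A$, and then apply Cor. 1.

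Given $x_i$ and the shuffled texts, the posterior probability that $y_j$ is the match is proportional to $r_{ij}$ (van den Oord et al., 2018). So $\mathbb E\lambda_i$ is the conditional entropy of the position of the match. We use a standard guessing argument (cf. Arikan, 1996). Any ordering defines a distribution that gives its $m$-th candidate probability $1/(mH_N)$, where $H_N=\sum_{m\le N}1/m\le1+\log N$. Entropy is at most cross-entropy, so adding both directions gives

$$\mathbb E\mathcal L\le\mathrm{Rank}^\star+2\log(1+\log N).$$

Next, let $\mu=\log(1+(N-1)/r_{ii})$. Given $(x_i,y_i)$, both $e^{\lambda_i}$ and $e^{\tilde\lambda_i}$ have mean $e^\mu$. By Jensen's inequality,

$$\mathbb E\max(\lambda_i,\tilde\lambda_i)\le\mathbb E\log(e^{\lambda_i}+e^{\tilde\lambda_i})\le\mathbb E\mu+\log2.$$

Let $\mathbb E_0$ denote expectation when $x_i,y_1,\dots,y_N$ are independent. A change of measure and the exchangeability of the $y_j$ give

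$$\mathbb Ee^{\mu-\lambda_i}=\mathbb E_0\frac{r_{ii}(r_{ii}+N-1)}{\sum_jr_{ij}}\le\mathbb E_0r_{ii}+\frac{N-1}N\le2.$$

Hence $\mathbb E\lambda_i\ge\mathbb E\mu-\log2$, and likewise for $\tilde\lambda_i$. Using $|a-b|=2\max(a,b)-a-b$, we get $\mathbb E\mathcal A\le4\log2$. Since $\gamma\le2/3$, it follows that $\gamma\,\mathbb E\mathcal A<2$. □

### B.4 Proof of Theorem 3

(a) Each appearance of sample $i$ in a batch contributes at most $\lambda_i+\tilde\lambda_i$ to $\sum_b|b|\mathcal L_b$. It also contributes at most $2\log(Be^{2/\tau})$, which equals the fee. Using the first bound for its first four appearances and the second for the rest gives $\Psi\le4\mathcal L$.

For the lower bound, take any list $\mathcal B$ produced by ScC. Its two passes have $n=N\,\mathrm{Err}(S)$ anchors in total, and each anchor has a term of at least $\log2$. In each pass, a sample appears at most once as an anchor and at most once as the center of a batch that is not extra. Hence $\sum_i(n_i(\mathcal B)-4)_+$ is at most the number of extra batches, which is at most $n/(B-1)$. Since $\tau\le1$, we have $B\ge25$, and so

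$$\Psi(S)\ge\Big(\log2-\frac4{\tau(B-1)}-\frac{2\log B}{B-1}\Big)\mathrm{Err}(S)\ge\Big(\log2-\frac16-\frac{\log25}{12}\Big)\mathrm{Err}(S)\ge\frac14\mathrm{Err}(S).$$

(b) Suppose the conclusion fails. Put $\psi_i=\max(\lambda_i',\tilde\lambda_i')$, so that $\frac2N\sum_i\psi_i=\mathcal L(S')+\mathcal A(S')$. After transposing if necessary, Lemma 4 applies with $k=1$ and $g=3$.

In the resulting batch, the two terms of each anchor sum to at least $\log2$ at $S$, and to at most $2e^{-3}<0.1$ at $S'$. Bounding the center's terms by Lemma 2,

$$B\big(\mathcal L_b(S)-\mathcal L_b(S')\big)\ \ge\ (B-1)(\log2-0.1)-\frac8\tau>0.$$

This contradicts the hypothesis. □

### B.5 Proofs of Theorems 4 and 5

*The construction.* Write $\Lambda=\log N$. Choose unit vectors $z_1,\dots,z_N$ in dimension $\lceil16\Lambda\rceil$ with $z_i^\top z_j\le1/2$ for $i\ne j$. They exist by Hoeffding's inequality and a union bound, applied to normalized random sign vectors.

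Split $[N]$ into ordinary samples $O$, a set $H$ of $h$ hubs, and a set $F$. Every construction uses the blocks

$$s_{ij}=\begin{cases}4\Lambda\,z_i^\top z_j&(i,j)\in O\times O,\\4\Lambda+c-t\theta&(i,j)\in O\times H,\\-w\theta&(i,j)\in H\times H.\end{cases}$$

The parameters and the remaining nonzero blocks are as follows.

| Result | $h$ | Size of $F$ | $c$ | $t$ | $w$ | Other nonzero blocks |
|---|---|---|---|---|---|---|
| 4(a) | $\lfloor e^{t/2}\rfloor$ | $0$ | $1$ | given | $Bt$ | none |
| 4(b) | $\lceil N/\Lambda^2\rceil$ | $0$ | $-\log B$ | $2\Lambda$ | $t$ | none |
| 4(c) | $\lceil N^{1/4}\rceil$ | $h^2$ | $1$ | $\log h$ | $t$ | $H\times O$: $4\Lambda+2+\log B+t\theta$; $\ F\times O$: $4\Lambda+1$ |
| 5 | $\lfloor N/(B\Lambda^2)\rfloor$ | $hB+1$ | $1$ | $2\Lambda$ | $0$ | $F\times F$: $-2t\theta\,z_i^\top z_j$ |

*These are paths.* Block $m$ has the form $a_m(\theta)\,p_{mi}^\top q_{mj}$ with $a_m$ affine. Here $p_{mi}$ and $q_{mj}$ are the indicators of the block's rows and columns, multiplied by $z_i$ and $z_j$ where those occur. Let $\kappa_m=\max_{[0,1]}|a_m|$. For large $N$, the sum $\sum_m\kappa_m$ is at most $9\Lambda+Bt$ in 4(a), and at most $17\Lambda$ in the other cases. So $\sum_m\kappa_m\le1/\tau$.

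Concatenate $\phi_i=(\sqrt{\tau\kappa_m}\,p_{mi})_m$ and $\chi_j=(\sqrt{\tau\kappa_m}\,q_{mj})_m$. Let $W_\theta$ multiply the $m$-th group of coordinates by $a_m(\theta)/\kappa_m$. Then $s_{ij}=\phi_i^\top W_\theta\chi_j/\tau$, and $\|\phi_i\|,\|\chi_j\|,\|W_\theta\|_{\rm op}\le1$. The unit vectors

$$u_i=\big(W_\theta\phi_i,\ \sqrt{1-\|W_\theta\phi_i\|^2},\ 0\big),\qquad v_j=\big(\chi_j,\ 0,\ \sqrt{1-\|\chi_j\|^2}\big)$$

realize these logits in dimension $O(\log N)$.

*Losses and ranks.* In all cases $|O|=(1-o(1))N$. In 4(a), the hubs contribute $O(h(\Lambda+Bt)/N)=o(1)$ to $\mathcal L$, because $h\le N^{1/4}$ and $B\le\sqrt N$. In the other cases all logits are $O(\Lambda)$ and $|H\cup F|=O(N/\Lambda^2)$, so $H\cup F$ again contributes $o(1)$.

For $i\in O$, the off-diagonal $O\times O$ entries and the zero entries lie at least $2\Lambda$ below $s_{ii}$. Hence

$$e^{\lambda_i}=1+he^{c-t\theta}+O(1/N).$$

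Similarly $e^{\tilde\lambda_i}=1+O(1/N)$, except in 4(c), where

$$e^{\tilde\lambda_i}=1+eh^2+e^2Bh\,e^{t\theta}+O(1/N).$$

At $\theta=0$, we have $R_i=h+1$ whenever $c=1$, and also $\tilde R_i\ge h^2$ in 4(c). Substituting the parameters gives all the stated bounds on $\mathcal L$, $\mathrm{Rank}$ and $\mathrm{Err}$. In particular, 4(c) has $\mathrm{Rank}(S_0)\ge(3-o(1))\log h$ and $\mathcal L(S_1)\le2\log h+\log B+O(1)$.

It remains to check monotonicity. The derivative of a row term of $i$ is the average of the slopes of $s_{ij}-s_{ii}$ under that row's in-batch softmax. The same holds for columns.

*Monotonicity in 4(a) and 4(b).* Let a batch have $n$ ordinary entries and $q$ hub entries, counted with multiplicity.

- An ordinary row has derivative $-t\alpha$, where its softmax mass on hubs satisfies $\alpha\le\min\{1,qe^c\}$.
- An ordinary column is constant.
- A hub column has nonnegative derivative, since $w\ge t$.
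- In a hub row, ordinary entries have slope $w$ relative to the diagonal and are at least as large as hub entries. So the derivative is at least $wn/B$.

The derivative of $|b|\mathcal L_b$ is therefore at least

$$n\big(qw/B-t\min\{1,qe^c\}\big).$$

This is nonnegative when $w=Bt$, and also when $w=t$ and $e^c=1/B$.

*Monotonicity in 4(c).* Terms of samples in $F$ are constant. Terms of hubs involve only nonnegative slopes, since $w=t$. Consider an ordinary entry in a batch with $q$ hub entries. Its row has slope $-t$ on hubs, with softmax mass at most $qe/(qe+1)$. Its column has slope $+t$ on hubs. In that column, each hub entry has weight at least $e^2B$ relative to the diagonal, and each of the at most $B$ other entries has weight at most $e$. So the column's mass on hubs is at least $qe/(qe+1)$. The two derivatives have a nonnegative sum, which completes the proof of Thm. 4. □

*Monotonicity in Thm. 5.* Fix a partition. For a sample in $O\cup H$, the sum of its two terms has derivative at least $-t$, and has derivative zero if its batch contains no hub. At most $hB$ samples lie in batches that contain a hub.

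For $i\in F$ and any $j\ne i$, the differences $s_{ij}-s_{ii}$ and $s_{ji}-s_{ii}$ are nonnegative and have slope at least $t$. Every batch has at least two members, so each term of $i$ puts softmax mass at least $1/2$ off the diagonal. Its two terms therefore have total derivative at least $t$. Summing over all samples,

$$\frac{d}{d\theta}\sum_{b\in\Pi}|b|\,\mathcal L_b(S_\theta)\ \ge\ t\,(|F|-hB)=t>0.\qquad\square$$
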